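# Quantum algorithms for finite-horizon linear–quadratic regulation: tight block-encoding query bounds from trajectory sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give quantum algorithms that estimate the optimal cost, or the $d$ optimal control inputs at one time, of a continuous-time finite-horizon linear–quadratic regulator. They take exact block-encodings of the data, an initial-state oracle, and classical bounds on the optimal trajectory and an adjoint trajectory. These bounds give a bound $S_X$ on the first-order sensitivity of the output to each input $X$. For error $\varepsilon$, the oracle for $X$ is called $O(S_X/\varepsilon)$ times for the cost and $O(dS_X/\varepsilon)$ times for the control. Stabilizability and detectability are not needed, and the coefficients may be Lipschitz functions of time. In the setting of Huang et al., we replace their complexity constant by at most its square root, reduce $d^{3/2}$ to $d$, and remove the suppressed logarithms from the query counts. With the other parameters bounded, the dependence on the closed-loop decay rate $\alpha_c$ falls from $\alpha_c^{-6}$ to $\alpha_c^{-1}$ for the cost and $\alpha_c^{-3/2}$ for the control. For black-box block-encodings, $d\ge2$ and $\varepsilon$ at most a small multiple of $\alpha_c$, we prove lower bounds that match jointly in $d$, $\alpha_c$ and $\varepsilon$.

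## 1 Introduction

The linear–quadratic regulator (LQR) asks for the input that steers a linear system at least quadratic cost [4]. Its time-varying form is also the subproblem solved in each iteration of many nonlinear trajectory optimizers. When the state dimension $n$ is very large, one often wants only a few numbers, such as the optimal cost or the controls at one time. Quantum algorithms can return these without storing the state classically.

Krovi [3] treated finite horizons by linearizing the Riccati equation. Wang et al. [2] block-encode the Riccati solution under a spectral-separation assumption and prove lower bounds for constructing that encoding. They then evaluate the feedback one component at a time from an oracle for the current state, which corresponds to our control problem at time zero. Their spectral parameters differ from the ones used here.

The closest work is that of Huang, Álvarez Yuste, Guseynov, Liu and González-Conde [1]. For stabilizable and detectable systems, they bound the condition number of a multiple-shooting matrix uniformly in the horizon. They invert this matrix and apply amplitude estimation. To our knowledge, their Theorems 2 and 3 are the best available bounds for estimating the cost, and the control at a later time, from the initial state. Both [1] and [2] assume constant coefficients.

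The method of [1] pays twice for the worst-case norm of an inverse matrix, once in the inversion and once in the readout. We show that this norm need not enter at all. The query count is governed by two particular solutions of the optimality equations. This improves both estimation theorems of [1], extends them beyond stable and time-invariant systems, and leads to matching lower bounds.

Several of our tools come from earlier work. Transducers, and their simulation with a separate query rate for each oracle, are due to Belovs, Jeffery and Yolcu [5]. Chen et al. used a Cayley transducer for time-dependent Hamiltonian simulation [6] and made it gate-efficient [7]. Low [8] develops multi-oracle transducers as networks of lossless filters, identifies catalyst weights with derivatives, and obtains sensitivity-weighted costs for downfolded Hamiltonians. Apers, Roland and Zhang [9] estimate effective resistances at cost proportional to $1/\varepsilon$ with transducers. Dalzell, Li and Su [10] solve linear systems beyond the condition-number bound.

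We also use adjoint networks [11], wave variables [12] and the composition of scattering matrices [13] from classical circuit theory. The rate $d/\varepsilon$ and its attainment by iterative refinement are known in state tomography [14, 15]. Our contribution is an efficient transducer for the two-point LQR problem, the trajectory estimates that bound its cost, and the lower bounds.

Section 2 gives an overview. Sections 3 and 4 state the problems and results. Section 5 constructs the algorithms, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Overview of results and key ideas

**Informal complexity bounds.** Consider the setting of [1] at constant success probability. Suppose all parameters other than $n$, $T$, $d$, $\varepsilon^{-1}$ and the inverse decay rate $\alpha_c^{-1}$ are bounded. The query counts are then as follows.

| Output | Huang et al. [1] | This paper |
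|---|---|---|
| Optimal cost | $\widetilde O(\alpha_c^{-6}\varepsilon^{-1})$ | $\Theta(\alpha_c^{-1}\varepsilon^{-1})$ |
| Control at time $0$ | $\widetilde O(d^{3/2}\alpha_c^{-6}\varepsilon^{-1})$ | $\Theta(d\,\alpha_c^{-1}\varepsilon^{-1})$ |
| Control at the worst time | $\widetilde O(d^{3/2}\alpha_c^{-6}\varepsilon^{-1})$ | $\Theta(d\,\alpha_c^{-3/2}\varepsilon^{-1})$ |

The lower bounds hold for $d\ge2$, $\alpha_c\le1/4$ and $\varepsilon\le c\alpha_c$, where $c$ is an absolute constant.

**Sensitivity in place of conditioning.** Let $x$ be the optimal state and $\lambda$ its costate. A small change $Z$ in the drift matrix changes the cost by about $\int\lambda^\top Zx\,dt$. An accurate algorithm must detect such changes, so a large sensitivity forces many queries. We construct an algorithm whose cost is set by the same quantity.

**A conservation law.** For two solutions of the optimality equations, the pairing $\lambda'\cdot x-x'\cdot\lambda$ is constant in time. In suitable variables, this says that two long vectors have equal norm. One is therefore the image of the other under an orthogonal matrix. This matrix can be chosen independently of the oracles, and it has a short circuit. The two trajectories form the catalyst of the resulting transducer. The catalyst is never prepared, but its squared norm sets the number of queries. Refining the time grid barely changes that norm, so discretization costs no queries.

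## 3 Problem formulation and assumptions

We minimize

$$J[u]=\frac12\int_0^T(x^\top Qx+u^\top Ru)\,dt+\frac12x(T)^\top Gx(T),\qquad \dot x=Ax+Bu,\quad x(0)=x^0\ne0,$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^d$. The real matrices $A,B,Q,R$ are Lipschitz in $t$. The weights are symmetric, with $Q(t),G\succeq0$ and $R(t)\succ0$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L^2[0,T]$ norm of a function.

**Problem 1 (Optimal-cost estimation).** With probability at least $1-\delta$, output a number within $\varepsilon$ of the minimum $J^*$.

**Problem 2 (Optimal-control estimation).** Given any $\tau\in[0,T]$, output with probability at least $1-\delta$ a vector within Euclidean distance $\varepsilon$ of the optimal control at time $\tau$.

**Input model.** All matrices are padded with zeros to a common power-of-two size $N$. Matrices known to vanish are omitted throughout.

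**Assumption 1 (Input access).** Each $X\in\{A,B,Q,R,G\}$ has an exact block-encoding $U_X$ with known normalization $\alpha_X$ and at most $n_a$ ancillas. A unitary $U_0$ prepares $x^0/|x^0|$, and $\alpha_0=|x^0|$ is known. Controlled and inverse calls are allowed. If $X$ depends on time, then $X/\alpha_X$ is $L$-Lipschitz for a known $L$, and one query applies $\sum_k|k\rangle\langle k|\otimes U_{X(t_k)}$ for times $t_k$ chosen by the algorithm.

The model of [1] is the case of constant $s$-sparse matrices with $\alpha_X=s\|X\|_{\max}$. Additional gates are CNOTs and arbitrary one-qubit gates.

**Boundary-value formulation.** The optimal triple $(x,u,\lambda)$ is the unique solution of

$$\dot x=Ax+Bu,\qquad-\dot\lambda=Qx+A^\top\lambda,\qquad0=Ru+B^\top\lambda\tag{1}$$

with $x(0)=x^0$ and $\lambda(T)=Gx(T)$ [4].

We pair it with an *adjoint triple* $(x',u',\lambda')$ and a vector $\iota\in\mathbb R^d$. For Problem 1, the adjoint triple is the optimal triple and $\iota=0$. For Problem 2, take a unit vector $v\in\mathbb R^d$ and put $\iota=-R(\tau)^{-1}v$. The adjoint triple then solves (1) away from $\tau$, has continuous $\lambda'$, and satisfies

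$$x'(0)=0,\qquad x'(\tau+)-x'(\tau-)=B(\tau)\iota,\qquad\lambda'(T)=Gx'(T).\tag{2}$$

If $\tau$ is an endpoint, the initial condition applies before the jump and the terminal condition after it. Appendix C constructs this solution. We have

$$x^0\cdot\lambda'(0)=\begin{cases}2J^*&\text{in Problem 1},\\ v\cdot u(\tau)&\text{in Problem 2}.\end{cases}\tag{3}$$

The first case follows by integrating $\frac d{dt}(x\cdot\lambda)=-x^\top Qx-u^\top Ru$. In the second, $\lambda'\cdot x-x'\cdot\lambda$ is constant away from $\tau$, vanishes at $T$, and jumps by $-v\cdot u(\tau)$ at $\tau$.

**Trajectory bounds.** Write $[f,g]=\int_0^T|f||g|\,dt$ and define the sensitivities

$$\begin{aligned}
\Sigma_A&=\alpha_A\big([x,\lambda']+[\lambda,x']\big),&\Sigma_Q&=\alpha_Q[x,x'],\\
\Sigma_B&=\alpha_B\big([u,\lambda']+[\lambda,u']+|\lambda(\tau)||\iota|\big),&\Sigma_G&=\alpha_G|x(T)||x'(T)|,\\
\Sigma_R&=\alpha_R\big([u,u']+|u(\tau)||\iota|\big),&\Sigma_0&=\alpha_0|\lambda'(0)|.
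\end{aligned}\tag{4}$$

The terms containing $\iota$ are absent in Problem 1.

**Assumption 2 (Known trajectory bounds).** For every vector norm in (4), a positive upper bound is supplied. For every bracket $[f,g]$, a positive step function $w$ is supplied together with a positive upper bound on

$$\frac12\int_0^T\big(w|f|^2+w^{-1}|g|^2\big)\,dt.\tag{5}$$

In Problem 2, the same data must be valid for all unit $v$.

Let $S_X$ be the value of (4) with each term replaced by its supplied bound, and let $S=\sum_XS_X$. Norm bounds suffice here: if $\|f\|\le F$ and $\|g\|\le F'$, the constant weight $w=F'/F$ bounds (5) by $FF'$. Every instance admits such bounds, so Assumption 2 concerns only prior knowledge.

**Stability constants.** For the comparison with [1], put $D=BR^{-1}B^\top$ and $H=\begin{bmatrix}A&-D\\-Q&-A^\top\end{bmatrix}$. Let $P\succeq0$ solve

$$-\dot P=A^\top P+PA-PDP+Q,\qquad P(T)=G,$$

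and let $\Psi$ be the propagator of $A-DP$. For constant stabilizable and detectable systems, [1, Propositions 1 and 2] give $M_c\ge1$, $\alpha_c>0$ and $M_P$, independent of $T$, with

$$\|\Psi(t,t')\|\le M_ce^{-\alpha_c(t-t')}\quad(t\ge t'),\qquad\|P(t)\|\le M_P.\tag{6}$$

## 4 Main results

**Quantum estimation.** Let $\nu$ be one plus the total number of pieces of the weights $w$. Let $\Xi\ge2$ bound $T,L,d,\nu,S$ and $1/\varepsilon$, as well as all normalizations, weights, supplied bounds and their reciprocals. Set

$$\mathcal G=n_a+\log N+\nu\log^2\Xi.$$

**Theorem 1 (Optimal-cost estimation).** Under Assumptions 1 and 2, Problem 1 can be solved with

$$O\Big(\frac{S_X}{\varepsilon}\log\frac2\delta\Big)$$

queries to $U_X$, simultaneously for all $X\in\{A,B,Q,R,G,0\}$. The algorithm uses $O(\mathcal GS\varepsilon^{-1}\log(2/\delta))$ additional gates.

**Theorem 2 (Optimal-control estimation).** Under Assumptions 1 and 2, Problem 2 can be solved with

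$$O\Big(\frac{d\,S_X}{\varepsilon}\log\frac2\delta\Big)$$

queries to each $U_X$ and $O(d(\mathcal GS+dS_0)\varepsilon^{-1}\log(2/\delta))$ additional gates. A coordinatewise variant uses $O(d^{3/2}S_X\varepsilon^{-1}\log(2d/\delta))$ queries to each $U_X$ and $O(d^{3/2}\mathcal GS\varepsilon^{-1}\log(2d/\delta))$ gates.

**Stable systems.** Put $\beta=s\|B\|_{\max}\|R^{-1}\|$, and let $\kappa(R)$ be the condition number of $R$. The query bounds of [1] are $\widetilde O(\mathcal C|x^0|^2/\varepsilon)$ and $\widetilde O(d^{3/2}\mathcal C\beta|x^0|/\varepsilon)$, where

$$\begin{aligned}\mathcal C&=M^2(1+\|H\|/\alpha_c)^2s^3\kappa(R)^2\big(s^2\kappa(R)+s\|G\|_{\max}+1\big),\\ M&=M_c^2\Big(1+\frac{M_c^2\|B\|^2\|R^{-1}\|}{2\alpha_c}\Big)^2(1+M_P)^2.\end{aligned}$$

Define

$$\mathcal D=s\,\kappa(R)M_c^2(1+M_P)^{3/2}(1+\|H\|/\alpha_c),\qquad\chi=1+\sqrt{\|D\|M_P/\alpha_c}.$$

**Corollary 1 (Horizon-uniform bounds).** In the input model of [1], suppose that (6) holds and that its constants and the norms above are known. Then Problems 1 and 2 can be solved with

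$$O\Big(\frac{\mathcal D|x^0|^2}{\varepsilon}\log\frac2\delta\Big)\qquad\text{and}\qquad O\Big(\frac{d\,\chi\mathcal D\beta|x^0|}{\varepsilon}\log\frac2\delta\Big)$$

queries, respectively. The factor $\chi$ can be dropped when $\tau=0$. For all parameter values, $\mathcal D\le\chi\mathcal D=O(\sqrt{\mathcal C})$.

**Lower bounds.** In the next two theorems, an algorithm must succeed with probability $2/3$ for every valid choice of block-encodings.

**Theorem 3 (Worst-case optimality).** There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $0<\alpha_c\le1/4$ and $0<\varepsilon\le c\alpha_c$. Consider the instances in the model of [1] with $A$ Hurwitz, $s=2$, $R=I$, $|x^0|=1$ and $\|H\|\le C$ that satisfy (6) for all horizons with $M_c,M_P\le C$. On this class, estimating $J^*$, $u(0)$ and $u(T)$ requires

$$\Omega\Big(\frac1{\alpha_c\varepsilon}\Big),\qquad\Omega\Big(\frac d{\alpha_c\varepsilon}\Big),\qquad\Omega\Big(\frac d{\alpha_c^{3/2}\varepsilon}\Big)$$

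queries to $U_A$, respectively.

**Theorem 4 (Optimality near a given instance).** Fix an instance of Problem 1 with $\|X(t)\|\le\alpha_X/2$ for each matrix $X$, and take $L$ sufficiently large. Let $\mathcal N$ be a sufficiently small uniform neighborhood of it among the $L$-Lipschitz instances with the same $T$, $x^0$ and normalizations. For all sufficiently small $\varepsilon$, every algorithm for $\mathcal N$ makes $\Omega(\Sigma_X/\varepsilon)$ queries to each matrix oracle $U_X$ with $\Sigma_X>0$. A single algorithm from Theorem 1 attains all these bounds. The implied constants are absolute.

For $A$ and $B$, the perturbations used in Theorem 4 depend on time. For $Q$, $R$ and $G$ they are constant.

**A dimension-uniform example.** The mass–spring chain of [1] has

$$A=\begin{bmatrix}-\varsigma\mathcal M^{-1}&-\mathcal K\\\mathcal M^{-1}&0\end{bmatrix},\quad B=\begin{bmatrix}\mathcal F\\0\end{bmatrix},\quad Q=\operatorname{diag}(\mathcal M^{-1},\mathcal K).$$

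The spectra of the mass matrix $\mathcal M$ and stiffness matrix $\mathcal K$ lie in a fixed positive interval, and $\mathcal F$ selects the two end masses. The matrices $R$ and $G$ are fixed positive multiples of $I_2$ and $Q$. The analysis in [1] requires fixed damping $\varsigma>0$.

**Corollary 2 (Mass–spring chain).** Let $0\le\varsigma\le1$ and $T_*=1+\min\{T,1/\varsigma\}$, with $1/0=\infty$. In the input model of [1], Problem 1 takes $O(T_*^2|x^0|^2\varepsilon^{-1}\log(2/\delta))$ queries and Problem 2 takes $O(T_*^2|x^0|\varepsilon^{-1}\log(2/\delta))$ queries. The constants do not depend on the chain length or on $\varsigma$.

## 5 Algorithm and proof overview

This section proves Theorems 1 and 2, using three lemmas proved in Appendices A and B.

We treat both problems as the estimation of a vector $y\in\mathcal Y=\operatorname{span}(e_1,\dots,e_{d_0})$. For Problem 1, take $y=2J^*e_1$ and $d_0=1$. For Problem 2, take $y=Eu(\tau)$, with either $E=I$ and $d_0=d$, or $E=e_1e_j^\top$ and $d_0=1$. By (3), $|y|\le S_0$, and also $|u(\tau)|\le S_0$ in Problem 2.

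The main step magnifies the error of a current estimate.

**Proposition 1 (One refinement stage).** Let $\hat y\in\mathcal Y$ satisfy $|\hat y|\le2S_0$, let $\varepsilon\le\Lambda\le2S_0$, and put $r=(y-\hat y)/\Lambda$. A circuit with $O(S_X/\Lambda)$ queries to each $U_X$ and $O((\mathcal GS+d_0S_0)/\Lambda)$ other gates prepares a state within distance $1/8$ of

$$\xi_{\rm out}=\Big(\frac{1-|r|^2}{1+|r|^2}\,e_1,\ \frac{2r}{1+|r|^2}\Big),$$

with all remaining registers in a fixed basis state.

Sections 5.1–5.3 prove this proposition.

### 5.1 The optimality equations as a chain of cells

Cut $[0,T]$ at $\tau$ and at the jumps of the weights. Divide each piece into equal steps of length at most $h$.

Each node carries a vector $z=(x,\lambda,\eta,\sigma)$ and an adjoint copy $z'$. The component $\sigma$ carries a constant input, and $\eta$ accumulates the output. A *cell* joins a node $z$ to the next node $z^+$. Its vector $\bar z$ consists of $(z+z^+)/2$ and one further free component $u$. The vector $\bar z'$ is defined likewise. Define a skew-symmetric map by

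$$(\mathbb Jz)_x=-\lambda,\quad(\mathbb Jz)_\lambda=x,\quad(\mathbb Jz)_\eta=-\sigma,\quad(\mathbb Jz)_\sigma=\eta,\quad(\mathbb Jz)_u=0.$$

Each cell represents the equations

$$\mathbb J(z^+-z)=V\bar z,\qquad\mathbb J(z'^+-z')=V^\top\bar z'.\tag{7}$$

With $X_0=x^0e_1^\top$, the nonzero blocks of $V$ are as follows.

| Cell | Blocks |
|---|---|
| Initial | $V_{\lambda\sigma}=X_0$; in Problem 1 also $V_{\sigma\lambda}=X_0^\top$ |
| Step of length $h_k$, with data at its left endpoint $t_k$ | $V_{\lambda x}=V_{x\lambda}^\top=h_kA$, $\ V_{\lambda u}=V_{u\lambda}^\top=h_kB$, $\ V_{xx}=h_kQ$, $\ V_{uu}=h_kR$ |
| Readout, inserted at $\tau$ in Problem 2 | $V_{u\lambda}=B(\tau)^\top$, $\ V_{uu}=R(\tau)$, $\ V_{\sigma u}=E$ |
| Terminal | $V_{xx}=G$ |
| Subtraction | $V_{\sigma\sigma}=-\hat ye_1^\top$ |

We now assign values to the chain. Put $c_r=\Lambda^{-1/2}/(1+|r|^2)$, $\sigma=c_re_1$ and $\sigma'=c_rr$. Both vectors have norm at most $\Lambda^{-1/2}$.

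For $z$, use the optimal triple multiplied by $c_r$. For $z'$, use the optimal triple multiplied by $e_1\cdot\sigma'$ in Problem 1. In Problem 2, use the adjoint triple for $v=E^\top\sigma'$, extended linearly in $v$. In a step, let $\bar u,\bar u'$ be the means of the controls. In the readout cell, let $\bar u=c_ru(\tau)$ and $\bar u'=-R(\tau)^{-1}v$.

At the first node set $x=x'=\eta=\eta'=0$, and after the terminal cell set $\lambda=\lambda'=0$. Let $\eta,\eta'$ evolve by (7). The boundary conditions and (2) show that (7) holds exactly in every cell other than the steps. By (3), the last node has

$$\eta=c_r\Lambda r,\qquad\eta'=c_r\Lambda|r|^2e_1.\tag{8}$$

### 5.2 An orthogonal matrix independent of the oracles

Call each nonzero block $(i,j)$ of a cell a *slot*. Write $V_{ij}=\gamma Y$, where $Y$ is the contraction block-encoded by an oracle or its inverse. Thus $\gamma=h_k\alpha_X$ in a step and $\gamma=\alpha_X$ in the other cells.

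One call to $U_0$ and $O(\log N)$ gates block-encode $X_0$ with normalization $\alpha_0$. We treat the known matrices $E$ and $-\hat ye_1^\top$ as two further oracles, with normalizations $1$ and $2S_0$. Standard state preparation implements each with $O(d_0+\log N)$ gates.

Slot $(i,j)$ corresponds to the term of (4) that pairs $z_j$ with $z'_i$. A slot in a step receives the weight $w$ of that bracket. Any other slot receives $w=F'/F$, where $F$ and $F'$ bound its two factors before scaling. Here we use the bound $1$ for $\sigma$ and $\sigma'$, and the bound $S_0$ for $u(\tau)$ in the slot of $E$. The two further oracles thus have sensitivity bounds $S_0$ and $2S_0$.

For each slot, put

$$p_{ij}=\sqrt{\gamma w}\,\bar z_j,\qquad p'_{ij}=\sqrt{\gamma/w}\,\bar z'_i.$$

Introduce variables $q_{ij},q'_{ij}$ subject to

$$\big(\mathbb J(z^+-z)\big)_i=\sum_j\sqrt{\gamma/w}\;q_{ij},\qquad\big(\mathbb J(z'^+-z')\big)_j=\sum_i\sqrt{\gamma w}\;q'_{ij},\tag{9}$$

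where $\gamma$ and $w$ depend on the slot. Equation (7) is (9) together with $q=Yp$ and $q'=Y^\top p'$. The relations (9) have known scalar coefficients, so they apply separately to each of the $N$ coordinates.

For one coordinate, define

$$a^{\rm in}=(q+p',\,p-q')_{\rm slots},\qquad a^{\rm out}=(p+q',\,q-p')_{\rm slots},$$

and for $\mathbf z=(z,z')\in\mathbb R^8$ set

$$\omega(\mathbf z)=4z'\cdot\mathbb Jz=|z'+\mathbb Jz|^2-|z'-\mathbb Jz|^2.$$

Then (9) and the skew-symmetry of $\mathbb J$ give

$$\begin{aligned}|a^{\rm in}|^2-|a^{\rm out}|^2&=4\sum_{\rm slots}(p'q-q'p)\\&=4\bar z'\cdot\mathbb J(z^+-z)+4(z'^+-z')\cdot\mathbb J\bar z=\omega(\mathbf z^+)-\omega(\mathbf z).\end{aligned}\tag{10}$$

We close the chain with two more cells. The first goes from the zero node to any node with $x=x'=\eta=\eta'=0$, and has $a^{\rm in}=a^{\rm out}=0$. The last, called the *port*, goes from any node with $\lambda=\lambda'=0$ to the zero node, and has

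$$a^{\rm in}=\Big(\sqrt\Lambda\,\sigma+\frac{\eta'}{\sqrt\Lambda},\ \frac{\eta}{\sqrt\Lambda}-\sqrt\Lambda\,\sigma'\Big),\qquad a^{\rm out}=\Big(\sqrt\Lambda\,\sigma-\frac{\eta'}{\sqrt\Lambda},\ \frac{\eta}{\sqrt\Lambda}+\sqrt\Lambda\,\sigma'\Big).$$

Both cells satisfy (10). By (8), our assignment gives the port the values $a^{\rm in}=\xi_{\rm in}:=(e_1,0)$ and $a^{\rm out}=\xi_{\rm out}$.

Reserve two positions for each block in the table and two for the port. Fill unused positions with zeros. Then $a^{\rm in},a^{\rm out}\in\mathbb R^c$ in every cell, for a constant power of two $c\ge8$. Append zero cells until the number $m$ of cells is a power of two.

**Lemma 1 (Circuit for a chain).** Let $\Gamma_1,\dots,\Gamma_m$ be subspaces of tuples $(\mathbf z,\mathbf z^+,a^{\rm in},a^{\rm out})$ on which $|a^{\rm in}|^2-|a^{\rm out}|^2=\omega(\mathbf z^+)-\omega(\mathbf z)$. Suppose they form $O(\nu)$ runs of equal subspaces. Then there is an orthogonal matrix $W_0$ with

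$$W_0(a_k^{\rm in})_k=(a_k^{\rm out})_k$$

whenever $(\mathbf z_{k-1},\mathbf z_k,a_k^{\rm in},a_k^{\rm out})\in\Gamma_k$ for all $k$ and $\mathbf z_0=\mathbf z_m=0$. It depends only on the subspaces and has an exact circuit of $O(\nu\log^2m)$ gates.

The lemma applies because the coefficients in (9) are constant on each piece of $[0,T]$. This remains true when the data depend on time.

### 5.3 The transducer and its discretization error

**Residuals.** Outside the steps, set $q=Yp$ and $q'=Y^\top p'$. In a step, let $X(t)$ be the possibly transposed coefficient of the slot, and set

$$\sqrt{\gamma/w}\;q_{ij}=\int_{\rm step}X(t)z_j(t)\,dt,\qquad\sqrt{\gamma w}\;q'_{ij}=\int_{\rm step}X(t)^\top z'_i(t)\,dt.$$

By (1), the relations (9) hold exactly. The discretization error therefore lies entirely in the residuals $\varrho=q-Yp$ and $\varrho'=q'-Y^\top p'$.

For $j\in\{x,\lambda\}$ we have $|z_j(t)-\bar z_j|\le\int_{\rm step}|\dot z_j|$. The Lipschitz bound and Cauchy–Schwarz then give

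$$|\varrho|^2\le\alpha_Xwh^2\int_{\rm step}\big(L|z_j|+|\dot z_j|\big)^2dt.$$

For $j=u$ the derivative term is absent, since $\bar u$ is the exact mean. The same estimate holds for $\varrho'$ with $w^{-1}$ and $z_i'$.

Assumption 2 and (1) bound all the $L^2$ norms that occur by $\Xi^{O(1)}$. Hence the vector of all residuals has norm at most $h\Xi^{O(1)}$. Replacing a state or costate by its cell values changes it by at most $h\Xi^{O(1)}$ in $L^2$, and averaging a control does not increase its weighted norm. Thus, summing over the slots of one oracle $X$,

$$\Big(\sum\big(|p|^2+|p'|^2\big)\Big)^{1/2}\le2\sqrt{S_X/\Lambda}+h\Xi^{O(1)}.\tag{11}$$

The constant allows for the two slots of $X_0$ in Problem 1.

**The catalyst.** Use registers for the cell, the position, the block-encoding ancillas and the system. Identify a system vector $p$ with $|0\rangle p$. For a slot with encoding unitary $U$, put

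$$\hat q=Up+\varrho,\qquad\hat q'=U^\dagger p'+\varrho',$$

$$\psi=(p+\hat q',\ \hat q-p'),\qquad\widetilde\psi=(\hat q+p',\ p-\hat q').$$

Direct substitution gives

$$\widetilde\psi-(U\oplus U^\dagger)\psi=(\varrho-U\varrho',\ -\varrho'-U^\dagger\varrho).$$

When the residuals vanish, $|\psi|^2=2(|p|^2+|p'|^2)$.

Collect the slots of oracle $X$ into vectors $\psi_X$ and $\widetilde\psi_X$. Let $O_X$ apply $U\oplus U^\dagger$ at the positions reserved for $X$, which takes two controlled calls. By (11),

$$|\psi_X|\le\sqrt{8S_X/\Lambda}+h\Xi^{O(1)},\qquad|\widetilde\psi_X-O_X\psi_X|\le h\Xi^{O(1)}.\tag{12}$$

On the subspace where the ancillas are zero, $\hat q$ and $\hat q'$ reduce to $q$ and $q'$. There $\widetilde\psi$ and $\psi$ equal $a^{\rm in}$ and $a^{\rm out}$. On the complement they equal $(\hat q_\perp,-\hat q'_\perp)$ and $(\hat q'_\perp,\hat q_\perp)$.

Let $W$ act as $W_0\otimes I_N$ on the first subspace. On the complement, let it act as $(f,g)\mapsto(-g,f)$ on each pair of slot positions, and as the identity elsewhere. Then, exactly,

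$$W\Big(\xi_{\rm in}\oplus\bigoplus_X\widetilde\psi_X\Big)=\xi_{\rm out}\oplus\bigoplus_X\psi_X.\tag{13}$$

**The circuit.** Apply Lemma 2 of Appendix A to (13), with the port and unreserved positions as the public space. Take $K_X$ to be the least number in $\{1,2,4,\dots\}$ that is at least $C_0S_X/\Lambda$, where $C_0$ is a large constant. Then $K_X-1\le2C_0S_X/\Lambda$. Since $S_0/\Lambda\ge1/2$, we also have $K=\max_XK_X=O(S/\Lambda)$.

There are at most eight oracles, so (12) bounds the output error by $O(C_0^{-1/2})+h\sqrt K\,\Xi^{O(1)}$. This is at most $1/8$ for $h=\Xi^{-C_1}$ with a large constant $C_1$. Then $m=\Xi^{O(1)}$, and each of the $K$ rounds costs $O(\mathcal G)$ gates. The two known oracles add $O((d_0+\log N)S_0/\Lambda)$ gates. This proves Proposition 1. ∎

### 5.4 Output estimation

**Algorithm 1 (Estimation of $y$).**

1. Set $\hat y=0$. If $S_0\le\varepsilon$, return it. Otherwise set $I=\lceil\log_2(S_0/\varepsilon)\rceil$.
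2. For $i=1,\dots,I$:
   - Set $\Lambda_i=2^{2-i}S_0$ and $\delta_i=2^{i-I-1}\delta$. Abort if $|\hat y|>2S_0$.
   - Build the circuit of Proposition 1 for $\hat y$ and $\Lambda_i$.
   - Estimate the real parts of its amplitudes in $\mathcal Y$ at the second port position, with Euclidean error $1/8$ and failure probability $\delta_i$ (Lemma 3). Call the result $\hat\phi$.
   - Replace $\hat y$ by $\hat y+\Lambda_i\hat\phi/2$.
3. Return $\hat y$.

**Correctness.** With probability at least $1-\delta$, all the estimates succeed. On this event we claim that $|r|\le1/2$ at the start of every stage. This holds initially because $|y|\le S_0$. If it holds at stage $i$, then $\hat\phi$ is within $1/4$ of $2r/(1+|r|^2)$, and so

$$|r-\hat\phi/2|\le|r|^3+\tfrac18\le\tfrac14.$$

The updated error is at most $\Lambda_i/4=\Lambda_{i+1}/2$, which proves the claim. The final error is at most $2^{-I}S_0\le\varepsilon$. The claim also gives $|\hat y|\le2S_0$, so the algorithm does not abort.

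**Complexity.** Stage $i$ runs its circuit $O(d_0\log(2/\delta_i))$ times. Since $\Lambda_I>2\varepsilon$,

$$\sum_{i=1}^I\Lambda_i^{-1}\log\frac2{\delta_i}=O\Big(\frac1\varepsilon\log\frac2\delta\Big).$$

Proposition 1 now gives Theorem 1, and gives the first part of Theorem 2 with $E=I$. For the coordinatewise variant, run the algorithm with $E=e_1e_j^\top$, accuracy $\varepsilon/\sqrt d$ and failure probability $\delta/d$, for each $j$. ∎

## 6 Conclusion

Given trajectory bounds, LQR outputs can be estimated with a number of block-encoding queries set by their sensitivity to the data. This improves both estimation theorems of [1], and gives the optimal joint dependence on the decay rate, control dimension and accuracy in the range of Theorem 3.

Three limitations remain. The trajectory bounds must be supplied, as the stability constants must be in [1]. Loading the running control estimate adds a term proportional to $d^2$ to the gate count, which the coordinatewise variant avoids at the price of more queries. Finally, our lower bounds do not apply to oracles that return matrix entries in binary.

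## References

[1] X. Huang, C. Álvarez Yuste, N. Guseynov, N. Liu, J. González-Conde. Quantum algorithms for optimal control: large-scale finite-horizon linear-quadratic regulation. arXiv:2610.26843.

[2] J. Wang, Y. Wang, B. Li, J.-P. Liu, Z. Ji. Near-optimal quantum algorithm and complexity analysis for Riccati problems. arXiv:2609.37207.

[3] H. Krovi. Quantum algorithms to simulate quadratic classical Hamiltonians and optimal control. arXiv:2404.07303.

[4] B. D. O. Anderson, J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[5] A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. *Quantum* 8, 1444, 2024.

[6] B. Chen, M. Gao, X. Wang, S. Zhou. Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094.

[7] B. Chen, M. Gao, Z. Ji, T. Li, X. Wang, S. Zhou. Gate-efficient implementation of the query-optimal time-dependent Hamiltonian simulation. arXiv:2608.30629.

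[8] G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.

[9] S. Apers, J. Roland, Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.

[10] A. M. Dalzell, J. Li, Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.

[11] S. W. Director, R. A. Rohrer. The generalized adjoint network and network sensitivities. *IEEE Trans. Circuit Theory* 16, 1969.

[12] A. Fettweis. Wave digital filters: theory and practice. *Proc. IEEE* 74, 1986.

[13] R. Redheffer. On the relation of transmission-line theory to scattering and transfer. *J. Math. and Phys.* 41, 1962.

[14] J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini. Quantum tomography using state-preparation unitaries. arXiv:2207.08800.

[15] Y. Chen, A. Gilyén, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.

[16] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.

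## Appendix A. Quantum algorithm primitives

The first lemma is the multi-oracle simulation of [5], with an added residual term.

**Lemma 2 (Catalyst reuse).** Let $W$ be unitary on $\mathcal P\oplus\bigoplus_j\mathcal L_j$, where a constant-size register identifies the summand. Let $O_j$ be unitary on $\mathcal L_j$. Suppose

$$W\Big(\xi_{\rm in}\oplus\bigoplus_j\widetilde\psi_j\Big)=\xi_{\rm out}\oplus\bigoplus_j\psi_j,\qquad\sum_j|\widetilde\psi_j-O_j\psi_j|^2\le\rho^2.$$

Let the $K_j\ge1$ be powers of two with maximum $K$. There is a circuit that maps $|0\rangle\xi_{\rm in}$ to within

$$2\Big(\sum_j|\psi_j|^2/K_j\Big)^{1/2}+\rho\sqrt K$$

of $|0\rangle\xi_{\rm out}$. It uses $K_j-1$ calls to $O_j$, $K$ controlled calls to $W$, and $O(K\log2K)$ other gates.

*Proof.* Put $l_j=K/K_j$. Add a $K$-dimensional counter and apply Hadamard gates to it. For $k=0,\dots,K-1$, do the following.

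1. If $k>0$, apply $O_j$ on $\mathbb C^K\otimes\mathcal L_j$ for every $j$ with $l_j\mid k$.
2. Apply $W$ on $|k\rangle\mathcal P\oplus\bigoplus_j|k\bmod l_j\rangle\mathcal L_j$.

Finish with Hadamard gates on the counter. To implement step 2, XOR the appropriate constant into the counter, apply $W$ controlled on counter zero, and undo the XOR.

For the analysis, add the vector $K^{-1/2}\bigoplus_j\sum_{l<l_j}|l\rangle O_j\psi_j$ before round $0$. Up to error $\rho/\sqrt K$, round $k$ turns the $k$th copy of $\xi_{\rm in}$ into $\xi_{\rm out}$, and one copy of each $O_j\psi_j$ into $\psi_j$. When all $l_j$ copies have been converted, step 1 restores them. By unitarity, these errors sum to at most $\rho\sqrt K$.

The added vector and the ideal final private vector both have norm $(\sum_j|\psi_j|^2/K_j)^{1/2}$. Removing them gives the stated bound. ∎

**Lemma 3 (Amplitudes to constant accuracy).** Let a circuit prepare a state $\varphi$. Consider $d_0$ basis states that differ only in the system register, where they equal $e_1,\dots,e_{d_0}$. The real parts of their amplitudes can be estimated with Euclidean error $1/8$ and failure probability $\delta$ from $O(d_0\log(2/\delta))$ controlled runs.

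*Proof.* Round $d_0$ up to a power of two $d_1$, and let $\varphi_0$ be the uniform superposition of the corresponding basis states. Prepare $(|0\rangle\varphi+|1\rangle\varphi_0)/\sqrt2$, apply a Hadamard gate to the first qubit, and measure.

Sign $\pm$ and the $j$th chosen state occur with probability $|\varphi_j\pm d_1^{-1/2}|^2/4$. Record $\pm\sqrt{d_1}e_j$ in this case, and zero for all other outcomes. The recorded vector has mean $(\operatorname{Re}\varphi_j)_j$ and norm at most $\sqrt{d_1}$.

The average of $k$ samples has expected error at most $\sqrt{d_1/k}$. By McDiarmid's inequality, its error exceeds this by $1/16$ with probability at most $\exp(-k/(512d_1))$. Take $k=O(d_1\log(2/\delta))$ and discard the extra coordinates. ∎

## Appendix B. Circuit for a chain of cells

*Proof of Lemma 1.* We use the following fact: if two linear maps from a subspace into $\mathbb R^l$ give equal norms on every vector, then one is an orthogonal matrix times the other. This settles $m=1$, where both nodes are zero.

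For $m>1$, merge the cells in adjacent pairs by eliminating the middle node. Each pair gives a subspace of tuples $(\mathbf z,\mathbf z^+,a^{\rm in},a^{\rm out})$, now with $a^{\rm in},a^{\rm out}\in\mathbb R^{2c}$. It obeys the same conservation law.

Write $\omega(\mathbf z)=|\Pi_+\mathbf z|^2-|\Pi_-\mathbf z|^2$, with $\Pi_\pm\mathbf z=z'\pm\mathbb Jz\in\mathbb R^4$. By the fact above, an orthogonal matrix $O$ on $\mathbb R^8\oplus\mathbb R^{2c}$ satisfies

$$O(\Pi_+\mathbf z,\ \Pi_-\mathbf z^+,\ a^{\rm in})=(\Pi_+\mathbf z^+,\ \Pi_-\mathbf z,\ a^{\rm out})$$

on this subspace. The vectors $f\in\mathbb R^{2c}$ with $O(0,f)\in0\oplus\mathbb R^{2c}$ form a space of dimension at least $2c-8\ge c$. Choose orthonormal $f_1,\dots,f_c$ in it, and write $O(0,f_i)=(0,g_i)$. Since $O$ preserves inner products, $f_i\cdot a^{\rm in}=g_i\cdot a^{\rm out}$.

Choose orthogonal matrices $W_{\rm in}$ and $W_{\rm out}$ whose last $c$ rows are the $f_i^\top$ and the $g_i^\top$. Then

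$$W_{\rm in}a^{\rm in}=(b^{\rm in},t),\qquad W_{\rm out}a^{\rm out}=(b^{\rm out},t)$$

with the same $t\in\mathbb R^c$. Hence the tuples $(\mathbf z,\mathbf z^+,b^{\rm in},b^{\rm out})$ form a cell of the original size that obeys the conservation law.

Let $W_1$ be the matrix given by induction for these $m/2$ cells. Then

$$W_0=\Big(\bigoplus W_{\rm out}\Big)^{\top}(W_1\oplus I)\Big(\bigoplus W_{\rm in}\Big)$$

has the required action, where $W_1$ acts on the $b$ coordinates and $I$ on the $t$ coordinates.

At level $\ell$, each small matrix acts on the position register and bit $\ell$ of the cell register, controlled on the lower bits being zero. Dyadic blocks inside the same run use the same matrices, and only $O(\nu)$ blocks contain a run boundary. Each level therefore needs $O(\nu)$ constant-size unitaries. Each is controlled by an interval test and a zero test, at a cost of $O(\log m)$ gates. There are $\log_2m$ levels. The matrices are found classically by $O(\nu\log m)$ constant-size computations in real linear algebra. ∎

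## Appendix C. Trajectory bounds for stable systems

### C.1 The adjoint triple

Put $g=B(\tau)\iota$. Define $\zeta(t)=\Psi(\tau,t)^\top P(\tau)g$ before the jump and $\zeta(t)=0$ after it. Set

$$x'(t)=-\int_0^t\Psi(t,t')D\zeta(t')\,dt'+\mathbf 1_{\text{after the jump}}\,\Psi(t,\tau)g,\qquad\lambda'=Px'+\zeta,\tag{14}$$

and $u'=-R^{-1}B^\top\lambda'$. Differentiating and using the Riccati equation verifies (1). The jumps of $Px'$ and $\zeta$ cancel, so $\lambda'$ is continuous, and (2) holds.

**Lemma 4 (Energy bounds).** For every instance,

$$\int_0^\tau\zeta^\top D\zeta\,dt\le g^\top P(\tau)g,\qquad\int_0^T(x'^\top Qx'+u'^\top Ru')\,dt+x'(T)^\top Gx'(T)\le g^\top P(\tau)g.$$

*Proof.* Write $P=P(\tau)$ and $x_-=x'(\tau-)$, so that $\lambda'(\tau)=P(x_-+g)$. Away from $\tau$,

$$\tfrac d{dt}(x'\cdot\lambda')=-x'^\top Qx'-u'^\top Ru'\le0.$$

Hence $x_-^\top P(x_-+g)\le0$. Cauchy–Schwarz for the form $P$ gives first $x_-^\top Px_-\le g^\top Pg$, and then

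$$0\le-x_-^\top Pg\le g^\top Pg.$$

Since $\frac d{dt}(\zeta\cdot x')=-\zeta^\top D\zeta$, the first integral equals $-x_-^\top Pg$. Integrating $\frac d{dt}(x'\cdot\lambda')$ on both sides of $\tau$ shows that the second expression equals $g^\top P(x_-+g)$. Both bounds follow. ∎

### C.2 Proof of Corollary 1

We may assume $M_P>0$, and $B\ne0$ in Problem 2, since otherwise the output is zero. Put $\rho_R=\|R^{-1}\|$. We claim that the optimal triple, with $k=|x^0|$, and the adjoint triple of Problem 2, with $k=\chi\beta$, both satisfy

$$\begin{gathered}\|x\|\le\frac{kM_c}{\sqrt{\alpha_c}},\qquad\|\lambda\|\le\frac{2kM_cM_P}{\sqrt{\alpha_c}},\qquad\|u\|\le k\sqrt{\rho_RM_P},\\ \sup_t|x(t)|\le kM_c,\qquad\sup_t|\lambda(t)|\le2kM_cM_P.\end{gathered}\tag{15}$$

For the optimal triple, use $x(t)=\Psi(t,0)x^0$, $\lambda=Px$ and $2J^*\le M_P|x^0|^2$.

For the adjoint triple we have $|g|\le\beta$. Lemma 4 gives the bound on $u'$, and also $\|D\zeta\|\le\beta\sqrt{\|D\|M_P}$. Young's inequality applied to (14) yields

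$$\|x'\|\le\frac{M_c}{\alpha_c}\|D\zeta\|+\frac{M_c\beta}{\sqrt{2\alpha_c}}\le\frac{\chi\beta M_c}{\sqrt{\alpha_c}}.$$

Cauchy–Schwarz gives $|x'(t)|\le\chi\beta M_c$ in the same way. The costate bounds follow from $|\zeta(t)|\le\beta M_cM_Pe^{-\alpha_c(\tau-t)}$. If $\tau=0$, the integral in (14) vanishes and $k=\beta$ suffices.

Next, $\alpha_A,\alpha_Q\le s\|H\|$, $\alpha_G\le sM_P$ and $\alpha_R\rho_R\le s\kappa(R)$. Since $BB^\top\preceq\|R\|D$, we also have $\alpha_B^2\rho_R\le s^2\kappa(R)\|H\|$.

Use constant weights, and let $k,k'$ be the scales of the two triples. Apart from the terms containing $\iota$, (15) gives the following bounds up to absolute constants.

| $X$ | Bound on $S_X/(kk')$ |
|---|---|
| $A$ | $sM_c^2M_P\lVert H\rVert/\alpha_c$ |
| $B$ | $sM_cM_P^{3/2}\sqrt{\kappa(R)\lVert H\rVert/\alpha_c}$ |
| $Q$ | $sM_c^2\lVert H\rVert/\alpha_c$ |
| $R$ | $s\kappa(R)M_P$ |
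| $G$ | $sM_c^2M_P$ |
| $0$ | $M_cM_P$ |

Because $|\iota|\le\rho_R$ and $|u(\tau)|\le\beta|\lambda(\tau)|$, the two remaining terms are $O(s\kappa(R)\beta M_cM_P|x^0|)$. Thus $S=O(kk'\mathcal D)$, and Theorems 1 and 2 give the query bounds.

Finally,

$$\sqrt{\mathcal C}\ge s\kappa(R)M(1+\|H\|/\alpha_c),\qquad\chi\le2(1+M_P)^{1/2}\Big(1+\frac{\|D\|}{2\alpha_c}\Big).$$

Since $\|D\|\le\|B\|^2\rho_R$, these give $\chi\mathcal D\le2\sqrt{\mathcal C}$. ∎

## Appendix D. Query lower bounds

### D.1 An adversary lemma

As in [2], we encode a matrix $Y$ with $\|Y\|\le3/4$ by its unitary dilation

$$\operatorname{Dil}(Y)=\begin{bmatrix}Y&\sqrt{I-YY^\top}\\\sqrt{I-Y^\top Y}&-Y^\top\end{bmatrix}.$$

On matrices bounded below by $\mu I$, the square root is $(2\sqrt\mu)^{-1}$-Lipschitz. Taking $\mu=7/16$ gives

$$\|\operatorname{Dil}(Y)-\operatorname{Dil}(Y')\|\le3\|Y-Y'\|.\tag{16}$$

The next lemma is an instance of the adversary method [16].

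**Lemma 5.** Let $U^\pm$ be unitaries with $\|U^+-U^-\|\le\vartheta$. For $\mathbf s\in\{\pm\}^k$, let $U_{\mathbf s}=\bigoplus_jU^{s_j}$, possibly with an additional fixed summand. Suppose that for every $\mathbf s$, an algorithm recovers all but at most $k/8$ of the signs with probability at least $2/3$. Then it makes $\Omega(k/\vartheta)$ queries.

*Proof.* Defer all measurements, and let $\varphi_{\mathbf s}$ be the current state. Write $\mathbf s^j$ for $\mathbf s$ with sign $j$ flipped. For uniform $\mathbf s$, define

$$\Phi=\mathbb E_{\mathbf s}\sum_j|\langle\varphi_{\mathbf s},\varphi_{\mathbf s^j}\rangle|.$$

Initially $\Phi=k$. Let $\Pi_j$ project onto the $j$th summand. One query, including a controlled or inverse query, changes $\Phi$ by at most

$$\vartheta\,\mathbb E_{\mathbf s}\sum_j|\Pi_j\varphi_{\mathbf s}|\,|\Pi_j\varphi_{\mathbf s^j}|\le\vartheta\,\mathbb E_{\mathbf s}\sum_j|\Pi_j\varphi_{\mathbf s}|^2\le\vartheta.$$

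Two pure states that can be distinguished with average error $p$ have overlap at most $2\sqrt{p(1-p)}$. The algorithm's mean error per sign is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. By concavity, the final value of $\Phi$ is at most $k\sqrt{35}/6$. Thus $\Phi$ must fall by $\Omega(k)$. ∎

### D.2 Proof of Theorem 3

Put $b=2\alpha_c\le1/2$. For $|\theta|\le b^2$, take $Q=0$, $R=I_2$, $G=F^\top F$ and

$$A=\begin{bmatrix}-b&\theta&0\\0&-b&0\\0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad F=\begin{bmatrix}1&0&0\\0&\sqrt b&1\end{bmatrix}.$$

The data are 2-sparse, $\|A\|=\|A\|_{\max}=1$, $\alpha_A=2$ and $\|H\|\le2$. Moreover $\|e^{At}\|\le(1+bt)e^{-bt}\le2e^{-bt/2}$.

Consider any horizon $T$ and unit initial state $\xi$, and put $f=Fx(T)$. Solving (1) gives

$$u(T-t)=-\big(e^{-bt}(\theta tf_1+\sqrt bf_2),\ e^{-t}f_2\big),\qquad(I+\Gamma)f=Fe^{AT}\xi,\tag{17}$$

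where $\Gamma=\int_0^T(Fe^{At}B)(Fe^{At}B)^\top dt\succeq0$. Direct integration gives

$$\Gamma_{11},\Gamma_{22}\le1,\qquad\Gamma_{12}=\theta\sqrt b\int_0^Tte^{-2bt}dt,\qquad|\Gamma_{12}|\le\sqrt b/4.$$

*Stability constants.* Comparison with the zero control gives $M_P\le4\|G\|\le6$. From (17), $|f|\le4e^{-bT/2}$. The second row of the linear system then gives $|f_2|\le2\sqrt be^{-bT/2}+e^{-T}$. Therefore

$$\int_0^T|u|\,dt\le\frac{|\theta|}{b^2}|f_1|+\big(1+\sqrt b\min\{T,1/b\}\big)|f_2|=O(e^{-bT/2}).$$

Variation of constants yields $|x(t)|=O(e^{-bt/2})$. The coefficients are constant and $T,\xi$ are arbitrary, so (6) holds with $M_c=O(1)$ and rate $b/2=\alpha_c$.

*The controls.* Now fix $T=1/b$ and $\xi=e_1$. Put $c_1=\int_0^1te^{-2t}dt\in(0,1/4)$ and $\Delta=\det(I+\Gamma)\in[1,4]$. Equation (17) gives

$$u_1(0)=-\frac\theta b\cdot\frac{1+\Gamma_{22}-c_1}{e^2\Delta},\qquad u_2(T)=\frac\theta{b^{3/2}}\cdot\frac{c_1}{e\Delta}.$$

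Both are odd in $\theta$. Choose $\theta=C_2\varepsilon b$ for time $0$, or $\theta=C_2\varepsilon b^{3/2}$ for time $T$. For a large constant $C_2$, the relevant component has magnitude at least $3\varepsilon$. The hypothesis $\varepsilon\le c\alpha_c$ ensures $\theta\le b^2$.

Take a direct sum of $k=\lfloor d/2\rfloor$ blocks with parameters $s_j\theta$, and initial state $k^{-1/2}(e_1,\dots,e_1)$. Add an idle control if $d$ is odd. The sparsity, norms and stability constants are unchanged, and only $U_A=\operatorname{Dil}(A/2)$ depends on the signs.

Each sign $s_j$ determines the sign of one control component of magnitude at least $3\varepsilon/\sqrt k$. An estimate with Euclidean error $\varepsilon$ gets at most $k/9$ of these wrong. Lemma 5 and (16) give $\Omega(d/\theta)$ queries, which proves both control bounds.

*The cost.* Set $\theta=0$. In all blocks, replace $A_{11}$ by the common value $-b\pm\theta'$, where $\theta'=C_2\varepsilon b\le b/2$. The first coordinate of each block decouples and decays at rate at least $b/2$, so these instances remain in the class. Their optimal costs are $\frac12e^{-2\pm2\theta'/b}$, which differ by more than $2\varepsilon$. Lemma 5 with one sign gives $\Omega(1/\theta')$ queries. ∎

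### D.3 Proof of Theorem 4

*Upper bound.* For continuous $f,g$ and $\mu>0$, the weight $w=(|g|+\mu)/(|f|+\mu)$ bounds (5) by $\int(|f|+\mu)(|g|+\mu)\,dt$. Take $\mu$ small and approximate $w$ uniformly by a step function. This gives bounds that hold strictly at the fixed instance, with $S_X\le2\Sigma_X$ whenever $\Sigma_X>0$.

The optimal triple depends continuously on the data in the uniform norm, by continuous dependence for the Riccati and closed-loop equations. The same bounds therefore hold on a small neighborhood, where Theorem 1 applies.

*Lower bound.* Replace $X$ by $X+\theta\alpha_XZ$, with $\|Z(t)\|\le1$ and small $\theta\ge0$. Let $z_\theta=(x_\theta,u_\theta,\lambda_\theta)$ be the optimal triple, and let $V_\theta(t)$ be the symmetric coefficient matrix of the right-hand sides of (1). Integrating the derivative of $\lambda_\theta\cdot x_0-x_\theta\cdot\lambda_0$ and using (3) gives

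$$2J^*_\theta-2J^*_0=\int_0^Tz_\theta^\top(V_\theta-V_0)z_0\,dt+x_\theta(T)^\top(G_\theta-G_0)x_0(T).$$

For $X\in\{Q,R,G\}$, take $Z=I$. This preserves positivity, and the right side is $\theta(\Sigma_X+o(1))$.

For $X=A$, take $Z=\lambda x^\top/(|\lambda||x|+\mu)$, which is Lipschitz. Then

$$2\alpha_A\int_0^T\lambda^\top Zx\,dt\ge\Sigma_A-2\alpha_A\mu T\ge\Sigma_A/2$$

for small $\mu$. For $X=B$, use $u$ in place of $x$. We choose $L$ large enough to admit these perturbations.

Set $\theta=16\varepsilon/\Sigma_X$. For small $\varepsilon$, the perturbed instance lies in $\mathcal N$ and its optimal cost differs from the original by more than $2\varepsilon$. By (16), the two dilations differ by at most $3\theta$ at every time. Lemma 5 with one sign gives $\Omega(\Sigma_X/\varepsilon)$ queries. ∎

## Appendix E. Dimension-uniform analysis of the mass–spring chain

*Proof of Corollary 2.* Write $x=(\pi,\omega)$ for the momenta and displacements. We use the Lyapunov function of [1, Appendix F.1] and track the damping. For a small fixed $c>0$, the function

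$$\mathcal V=x^\top Qx+c\varsigma\big(2\omega\cdot\pi+\varsigma|\omega|^2\big)$$

is uniformly equivalent to $|x|^2$. Along the uncontrolled flow,

$$\dot{\mathcal V}=-2\varsigma\big(|\dot\omega|^2-c\,\dot\omega^\top\mathcal M\dot\omega+c\,\omega^\top\mathcal K\omega\big)\le-c'\varsigma\mathcal V$$

for a fixed $c'>0$. Hence $\|e^{At}\|=O(e^{-c'\varsigma t/2})$. The integrals of $\|e^{At}\|$ and of its square over $[0,T]$ are thus $O(T_*)$. Comparison with the zero control gives $\|P(t)\|=O(T_*)$.

Let $k=|x^0|$ for the optimal triple, and $k=1$ for the adjoint triple of Problem 2. The matrices $Q,R,G$ are uniformly positive definite. The identity $2J^*=(x^0)^\top P(0)x^0$ and Lemma 4 therefore give, for either triple,

$$\|x\|,\ \|u\|,\ |x(T)|=O\big(k\sqrt{T_*}\big).$$

Both costates satisfy

$$\lambda(t)=e^{A^\top(T-t)}Gx(T)+\int_t^Te^{A^\top(t'-t)}Qx(t')\,dt'.$$

Young's inequality gives $\|\lambda\|=O(kT_*^{3/2})$, and Cauchy–Schwarz gives $\sup_t|\lambda(t)|=O(kT_*)$. It follows that $|u(\tau)|=O(|x^0|T_*)$, while $|\iota|=O(1)$.

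The matrix normalizations are bounded independently of the chain length. Substitution in (4) gives $S=O(|x^0|^2T_*^2)$ for Problem 1 and $S=O(|x^0|T_*^2)$ for Problem 2. Since $d=2$, Theorems 1 and 2 complete the proof. ∎
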